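# Temporal-Difference Learning of Dynamic Equilibria: Hilbert Space Theory for Monotone Models with Quadratic Adjustment Costs, and an Application to Games with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract**—We extend the Hilbert space theory of Tsitsiklis and Van Roy from optimal stopping to equilibrium models in which the forecasts being learned move the state of the system. The models have bounded stocks, nonexpansive linear dynamics, quadratic adjustment costs, and a monotone interaction of any strength. They are driven by an arbitrary Markov process. They include general-sum games, with open-loop equilibria, and mean field games with common noise. We analyze the method of parameterized expectations, run as a temporal-difference algorithm with arbitrary bounded basis functions. For discount factor $\alpha$ and vanishing step sizes, its time-averaged root-mean-square forecast error is asymptotically at most $(1-\alpha)^{-1/2}$ times that of the best linear combination on the same trajectory. Its Euler equation residual is asymptotically at most four times that best error, whatever the value of $\alpha$. The initial weights are arbitrary, and no projection, exploration, or mixing condition is needed. If finitely many basis functions represent the equilibrium forecast exactly, a least-squares variant keeps the total expected gain from unilateral deviations over $n$ dates to $O(\log n)$.

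**Index Terms**—Dynamic games, function approximation, mean field games, monotone operators, rational expectations, stochastic approximation.

## I. INTRODUCTION

A dynamic equilibrium is a rule for forecasting the future that is confirmed when everyone acts on it. Examples arise in industry investment, in trading with transaction costs, and in games among large populations. When the state has many components, a standard way to find the rule is to represent it by basis functions, simulate the system under the current weights, and move the weights toward the realized outcomes. Economists know this as the method of parameterized expectations [2], and as a model of adaptive learning [4], [5]. It is a form of temporal-difference learning [24].

Tsitsiklis and Van Roy [1] proved that such an algorithm solves optimal stopping problems with general basis functions. Its error is at most $(1-\alpha^2)^{-1/2}$ times the best that the basis allows. They offered their analysis as a first step toward methods of wider scope. Their argument uses a contraction in $L_2(\pi)$, where $\pi$ is the stationary law of a process that decisions do not affect. In an equilibrium model there is no such $\pi$, because the weights determine which states are visited. There is usually no objective function to descend either.

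We show that the error bound survives both difficulties in a large class of monotone models. The forecast error at one date is compared with the error at the next date *on the trajectory that the learner itself generates*. Monotonicity makes a suitably damped comparison contractive. The modulus is

$$\beta=\frac{\alpha(1+\rho)}{1+\alpha\rho},$$

where $\rho\in[0,1]$ measures how much of the current stock is carried forward. Optimal stopping with bounded rewards is the case $\rho=0$, and there we recover the constant of [1]. For every $\rho$, our constant is within a factor $\sqrt2$ of theirs.

Earlier guarantees for such models are of a different kind. Marcet and Marshall [3] study the consistency of parameterized expectations as the basis grows. Convergence results for adaptive learning concern linear models, or are local, or presuppose stability of the mean dynamics [4]–[6]. The iteration of [7] for coupled forward–backward equations requires a short horizon, weak coupling, or strong dissipativity. As far as we know, ours is the first global guarantee for this learning method that covers nonlinear multidimensional equilibrium models, has an endogenous state, and asks the basis to approximate nothing but the equilibrium forecast.

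Section II defines the models and characterizes their equilibria. Section III presents and analyzes the algorithm. Section IV applies it to games. Section V discusses related ideas and the limits of the results.

## II. AN EQUILIBRIUM PROBLEM AND ITS SOLUTION

### A. Assumptions and Main Result

Let $\{x_t\mid t\ge0\}$ be an exogenous process with values in a Borel space $X$, adapted to a filtration $\{\mathcal F_t\}$. We write $E_t$ for expectation given $\mathcal F_t$. Let $H$ be a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Fix $\alpha\in(0,1)$ and $\rho\in[0,1]$.

At date $t$, an inherited stock $s_t\in H$ is adjusted by an amount $p_t$ to a new stock $y_t$, on the basis of a forecast $\lambda_t$:

$$s_t=\rho A_t y_{t-1}+b(x_t),\qquad y_t=R(x_t,s_t+\lambda_t),\qquad p_t=y_t-s_t. \tag{1}$$

Here $A_t=A(x_t)$ is a linear operator on $H$, and $y_{-1}$ is a given $\mathcal F_0$-measurable initial stock. An *equilibrium* is an adapted process of forecasts for which

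$$\lambda_t=\alpha E_t[A_{t+1}^*p_{t+1}],\qquad t\ge0. \tag{2}$$

To interpret these equations, suppose that an adjustment $p$ costs $|p|^2/2$, as in investment models of the type introduced in [20]. Let $-F(x,y)$ be the marginal payoff of the stock. Given its forecast, the market settles where $p+F(x,y)=\lambda$, so that $R=(I+F)^{-1}$. Equation (2) is then the Euler equation. The map $F$ need not be a gradient, and it may incorporate convex constraints on $y$.

**Assumption 1:** The process $\{x_t\}$ is time-homogeneous and Markov with respect to $\{\mathcal F_t\}$.

Neither stationarity nor ergodicity is assumed. The next assumption expresses the monotonicity of $F$.

**Assumption 2:** The maps $R$, $b$, and $(x,y)\mapsto A(x)y$ are Borel, $\|A(x)\|\le1$, and

$$|R(x,w)-R(x,\bar w)|^2\le\langle w-\bar w,\;R(x,w)-R(x,\bar w)\rangle\qquad\forall x,w,\bar w. \tag{3}$$

**Assumption 3:** There is a constant $C$ that bounds $|R(x,w)|$, $|b(x)|$, and $|y_{-1}|$.

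It follows that $|s_t|\le2C$ and $|p_t|\le3C$.

The stopping problem of [1], with bounded rewards $g$ and $G$, is a special case. Take $H=\mathbb R$, $\rho=0$, $A=1$, $b=0$, and

$$R(x,w)=\min\{C,\max\{G(x),g(x)+w\}\},$$

with $C\ge\max\{\sup|G|,\ \sup|g|/(1-\alpha)\}$. In equilibrium, $y_t=J^*(x_t)$ and $\lambda_t=Q^*(x_t)-g(x_t)$, in the notation of [1].

Put $\kappa=\alpha\rho$, and let $\mathcal B$ be the closed ball of radius $C$ in $H$. Let $\mathcal C$ be the set of bounded Borel maps $\Lambda:X\times\mathcal B\to H$ such that

$$|\Lambda(x,y)-\Lambda(x,\bar y)|^2\le\kappa\,\langle\Lambda(x,\bar y)-\Lambda(x,y),\;y-\bar y\rangle\qquad\forall x,y,\bar y. \tag{4}$$

This set contains zero and is complete in the supremum norm. For $\Lambda\in\mathcal C$, let $Y_\Lambda(x,s)$ be the solution of $y=R(x,s+\Lambda(x,y))$, which Lemma 1 shows to be unique. Put $P_\Lambda(x,s)=Y_\Lambda(x,s)-s$, and define

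$$(T\Lambda)(x,y)=\alpha E\big[A_1^*P_\Lambda\big(x_1,\rho A_1y+b(x_1)\big)\mid x_0=x\big].$$

**Theorem 1:** Under Assumptions 1–3, the following hold.

1) The operator $T$ has a unique fixed point $\Lambda^*$ in $\mathcal C$.

2) Write $Y^*=Y_{\Lambda^*}$, $P^*=P_{\Lambda^*}$, and $\psi^*(x,s)=\Lambda^*(x,Y^*(x,s))$. For each initial stock there is exactly one equilibrium, up to null sets, and it is given by $\lambda_t=\psi^*(x_t,s_t)$.

This is a discrete-time counterpart of known results for monotone forward–backward systems [12]–[14]. We prove it because Section III relies on property (4) of $\Lambda^*$.

### B. Preliminaries

**Lemma 1:** Under Assumptions 1–3, for $\Lambda\in\mathcal C$, the map $Y_\Lambda$ is well defined and Borel. It satisfies (3) as a function of $s$. Moreover, if $y=R(x,s+\lambda)$, then

$$|y-Y_\Lambda(x,s)|\le|\lambda-\Lambda(x,y)|. \tag{5}$$

*Proof:* We suppress $x$. By (4), $\Lambda$ is $\kappa$-Lipschitz and

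$$\langle\Lambda(y)-\Lambda(\bar y),y-\bar y\rangle\le0. \tag{6}$$

By (3), $R$ is nonexpansive. Hence $y\mapsto R(s+\Lambda(y))$ is a contraction of $\mathcal B$, and its iterates converge to a unique fixed point that is Borel in $(x,s)$.

For $y=Y_\Lambda(s)$ and $\bar y=Y_\Lambda(\bar s)$, (3) and (6) give $|y-\bar y|^2\le\langle s-\bar s,y-\bar y\rangle$. For $y=R(s+\lambda)$ and $\bar y=Y_\Lambda(s)$, they give

$$|y-\bar y|^2\le\langle\lambda-\Lambda(\bar y),y-\bar y\rangle\le\langle\lambda-\Lambda(y),y-\bar y\rangle,$$

which implies (5). □

**Lemma 2:** Under Assumptions 1–3, $T$ maps $\mathcal C$ into itself and is an $\alpha$-contraction in the supremum norm.

*Proof:* We have $|T\Lambda|\le3C$. Fix $x_0=x$ and $y,\bar y\in\mathcal B$. Let $s=\rho A_1y+b(x_1)$ and $p=P_\Lambda(x_1,s)$, and define $\bar s,\bar p$ likewise from $\bar y$. Substituting $Y_\Lambda=s+p$ in property (3) of $Y_\Lambda$ gives $|p-\bar p|^2\le\langle\bar p-p,s-\bar s\rangle$. Therefore

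$$|T\Lambda(x,y)-T\Lambda(x,\bar y)|^2\le\alpha^2E|p-\bar p|^2\le\alpha^2\rho\,E\langle A_1^*(\bar p-p),y-\bar y\rangle.$$

The last expression equals $\kappa\langle T\Lambda(x,\bar y)-T\Lambda(x,y),y-\bar y\rangle$, so $T\Lambda\in\mathcal C$.

For $\Lambda,\bar\Lambda\in\mathcal C$, apply (5) with $y=Y_{\bar\Lambda}(x,s)$ and $\lambda=\bar\Lambda(x,y)$. This shows that $|P_\Lambda-P_{\bar\Lambda}|\le\sup|\Lambda-\bar\Lambda|$, and the contraction property follows. □

### C. Proof of Theorem 1

Part 1) follows from Lemma 2. If $\lambda_t=\psi^*(x_t,s_t)$, then $y_t=Y^*(x_t,s_t)$ and $\lambda_t=\Lambda^*(x_t,y_t)$. Thus (2) is the equation $\Lambda^*=T\Lambda^*$.

Conversely, take any equilibrium and put $w_t=\lambda_t-\Lambda^*(x_t,y_t)$. Then

$$w_t=\alpha E_t\big[A_{t+1}^*\big(y_{t+1}-Y^*(x_{t+1},s_{t+1})\big)\big].$$

By (5), $|w_t|\le\alpha E_t|w_{t+1}|$. Since $|w_t|\le6C$, we obtain $w_t=0$. Hence $y_t=Y^*(x_t,s_t)$ and $\lambda_t=\psi^*(x_t,s_t)$. □

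## III. AN APPROXIMATION SCHEME

The function $\psi^*$ depends on the exogenous state and on every component of the stock. In a mean field game, it depends on the distribution of the entire population. We therefore approximate it by a linear combination of basis functions.

### A. The Approximation Algorithm

Given basis functions $\phi_1,\dots,\phi_K$ with values in $H$, define $\Phi_tr=\sum_k r(k)\phi_k(x_t,s_t)$. The analysis also allows infinitely many basis functions and dependence on the past.

**Assumption 4:** The weights lie in a separable Hilbert space $W$. Each $\Phi_t:W\to H$ is an $\mathcal F_t$-measurable linear operator with $\|\Phi_t\|\le1$.

**Assumption 5:** The step sizes $\gamma_t$ are deterministic, positive, and nonincreasing, with $\gamma_0\le1/24$.

The algorithm starts from any deterministic $r_0=r_1\in W$. At date $t$ it issues the forecast $\lambda_t=\Phi_tr_t$, and the system moves according to (1). The weights are updated by

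$$\delta_t=\lambda_t-\alpha A_{t+1}^*p_{t+1},\qquad r_{t+2}=r_{t+1}-\gamma_t\Phi_t^*\delta_t. \tag{7}$$

The update lags by one date because $p_{t+1}$ depends on $r_{t+1}$. The algorithm uses a single trajectory and does not need the transition law of $x_t$.

We will compare three errors:

$$e_t=\lambda_t-\psi^*(x_t,s_t),\qquad \varepsilon_t=E_t[\delta_t],\qquad \eta_t(r)=\Phi_tr-\psi^*(x_t,s_t).$$

The first is the error of the forecast, and the second is the residual in the Euler equation (2). The third is the error that a fixed weight vector $r$ makes at the same state. For any process $w$, let

$$\|w\|_n^2=\frac{\sum_{t<n}\gamma_tE|w_t|^2}{\sum_{t<n}\gamma_t}.$$

Finally, define

$$\beta=\frac{\alpha+\kappa}{1+\kappa},\qquad a=1-12\gamma_0,\qquad B_n(r)=\frac{|r-r_0|^2+54C^2\sum_{t<n}\gamma_t^2+4C^2\gamma_0}{\sum_{t<n}\gamma_t}.$$

We have $1-\beta^2=(1-\alpha)(1+\alpha+2\kappa)/(1+\kappa)^2$. Since $\kappa^2\le\alpha\le\beta$,

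$$1-\alpha\le1-\beta^2\le1-\alpha^2.$$

**Theorem 2:** Under Assumptions 1–5, the following hold.

1) For every $r\in W$ and $n\ge1$,

$$(1-\beta^2)\|e\|_n^2\le\frac1a\|\eta(r)\|_n^2+B_n(r).$$

If $\rho<1$ and $y^*$ is the equilibrium stock process with the same initial stock, then also $\|y-y^*\|_n\le\|e\|_n/(1-\rho)$.

2) For every $r\in W$ and $n\ge1$,

$$\|\varepsilon\|_n^2\le\frac{4(1+\kappa)^2}{a^2}\|\eta(r)\|_n^2+16B_n(r).$$

3) If $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, then almost surely

$$\limsup_{n\to\infty}\frac{\sum_{t<n}\gamma_t|e_t|^2}{\sum_{t<n}\gamma_t}\le\frac1{1-\beta^2}\,\inf_{r\in W}\limsup_{n\to\infty}\frac{\sum_{t<n}\gamma_t|\eta_t(r)|^2}{\sum_{t<n}\gamma_t}.$$

4) Let the step sizes be as in part 3), and suppose that $\eta_t(r^*)=0$ for some $r^*$ and all $t$. Then $\sum\gamma_tE|e_t|^2<\infty$. If in addition $E_{t-1}[\Phi_t^*\Phi_t]\succeq c_0I$ for some $c_0>0$ and all $t\ge1$, then $r_t\to r^*$ almost surely.

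With the constant step size $1/(24\sqrt n)$, we have $B_n(r)=O((|r-r_0|^2+C^2)/\sqrt n)$ and $a\to1$. The factor in part 2) then tends to $4(1+\kappa)^2\le16$, which involves no horizon. The bounds do not depend explicitly on the dimension of $H$, the number of basis functions, the strength of the interaction, or a mixing time.

The approximation error is measured on the simulated trajectory. It never exceeds the uniform error of $\Phi r$ over $x\in X$ and $|s|\le2C$. In particular, if the basis can approximate $\psi^*$ uniformly to any accuracy, then the left side in part 3) is zero.

### B. Preliminaries

The next two lemmas hold for *any* adapted forecasts. Define

$$d_t=y_t-Y^*(x_t,s_t),\qquad \nu_{t+1}=\alpha A_{t+1}^*P^*(x_{t+1},s_{t+1})-\Lambda^*(x_t,y_t),\qquad v_t=\frac{\delta_t+\nu_{t+1}}{1+\kappa}.$$

Since $\Lambda^*=T\Lambda^*$ and $|P^*(x_{t+1},s_{t+1})|\le3C$, we have

$$E_t\nu_{t+1}=0,\qquad E_t|\nu_{t+1}|^2\le9C^2,\qquad|\nu_{t+1}|\le6C,\qquad|d_t|\le2C. \tag{8}$$

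In particular, $\varepsilon_t=(1+\kappa)E_tv_t$.

A forecast error affects the regression target in two ways. It changes the stock that is carried forward, and the next forecast error changes the next adjustment. The first lemma separates these effects.

**Lemma 3:** Under Assumptions 1–3, there is a vector $D_t$ such that

$$(1+\kappa)v_t=e_t+\kappa D_t-\alpha A_{t+1}^*d_{t+1}, \tag{9}$$

$$|d_t|^2\le\langle e_t,d_t\rangle,\qquad |D_t|^2\le\langle D_t,d_t\rangle. \tag{10}$$

*Proof:* We have $y_t=R(x_t,s_t+\lambda_t)$ and $Y^*(x_t,s_t)=R(x_t,s_t+\psi^*(x_t,s_t))$. The first inequality in (10) is therefore an instance of (3).

Define $D_t$ by

$$\kappa D_t=\Lambda^*(x_t,Y^*(x_t,s_t))-\Lambda^*(x_t,y_t).$$

If $\kappa=0$, the right side vanishes by (4), and we take $D_t=0$. The second inequality in (10) follows from (4).

Finally, $p_{t+1}=P^*(x_{t+1},s_{t+1})+d_{t+1}$. Hence

$$\alpha A_{t+1}^*p_{t+1}=\psi^*(x_t,s_t)-\kappa D_t+\nu_{t+1}+\alpha A_{t+1}^*d_{t+1}.$$

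Subtracting this from $\lambda_t$ gives (9). □

The following lemma is the heart of the analysis. The vector $e_t-v_t$ is the error of the damped target $(\kappa\lambda_t+\alpha A_{t+1}^*p_{t+1})/(1+\kappa)$, once the noise is removed. The lemma says that this error is smaller than that of $\lambda_t$ by the factor $\beta$, up to a term that telescopes.

**Lemma 4:** Let $\tau=\alpha(\alpha+\kappa)/(1+\kappa)^2<1$. Under Assumptions 1–3, on every sample path,

$$|e_t-v_t|^2\le\beta^2|e_t|^2+\tau\big(|d_{t+1}|^2-|d_t|^2\big). \tag{11}$$

Consequently, for every $\eta\in H$,

$$2\langle v_t,e_t-\eta\rangle\ge|v_t|^2-2\langle v_t,\eta\rangle+(1-\beta^2)|e_t|^2-\tau\big(|d_{t+1}|^2-|d_t|^2\big). \tag{12}$$

*Proof:* We omit the subscript $t$. The first inequality in (10) gives $|d|\le|e|$ and $|e-d|^2\le|e|^2-|d|^2$. Using the second,

$$\begin{aligned}|e-D|^2&=|e|^2-2\langle e-d,D\rangle-2\langle d,D\rangle+|D|^2\\&\le|e|^2-2\langle e-d,D\rangle-|D|^2\\&\le|e|^2+|e-d|^2\le2|e|^2-|d|^2.\end{aligned}$$

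By (9), $(1+\kappa)(e-v)=\kappa(e-D)+\alpha A_{t+1}^*d_{t+1}$. Convexity of the squared norm gives

$$\begin{aligned}(1+\kappa)^2|e-v|^2&\le(\alpha+\kappa)\big[\kappa|e-D|^2+\alpha|d_{t+1}|^2\big]\\&\le(\alpha+\kappa)\big[2\kappa|e|^2+(\alpha-\kappa)|d|^2+\alpha(|d_{t+1}|^2-|d|^2)\big].\end{aligned}$$

Since $\kappa\le\alpha$ and $|d|\le|e|$, the first two terms in the last bracket add up to at most $(\alpha+\kappa)|e|^2$. This proves (11). Expanding its left side gives (12). □

Lemma 4 already controls the fixed points of the method of parameterized expectations. These are the weights that reproduce themselves when a regression is run on the data they generate.

**Lemma 5:** Let Assumptions 1–4 hold, with $\Phi_t=\Phi(x_t,s_t)$. Suppose that the forecasts $\lambda_t=\Phi_t\bar r$ generate a stationary process $(x_t,s_t)$ with law $\pi$, and that $E[\Phi_t^*\delta_t]=0$. Then

$$\|\Phi\bar r-\psi^*\|_{L_2(\pi)}\le\frac1{\sqrt{1-\beta^2}}\,\inf_r\|\Phi r-\psi^*\|_{L_2(\pi)}.$$

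*Proof:* For any $r$, we have $e_t-\eta_t(r)=\Phi_t(\bar r-r)$. The fixed point condition and (8) give $E\langle v_t,e_t-\eta_t(r)\rangle=0$. Take expectations in (12). The last term vanishes by stationarity, and $|v|^2-2\langle v,\eta\rangle\ge-|\eta|^2$. □

For $\rho=0$, this is the bound in [1, Theorem 2, part 3], applied to $Q^*-g$. It also shows that there are no spurious fixed points when the basis represents $\psi^*$. For linear Q-learning in general, such points do occur [10].

We now turn to the iteration (7). Fix $r\in W$, and write $z_t=r_t-r$ and $\eta_t=\eta_t(r)$, so that $\Phi_tz_t=e_t-\eta_t$. Define

$$M_n=\sum_{t<n}\gamma_t\langle\nu_{t+1},e_t-\eta_t\rangle.$$

By induction, each $r_t$ is a bounded random variable. By (8), $M_n$ is therefore a square-integrable martingale with mean zero.

**Lemma 6:** Under Assumptions 1–5, on every sample path,

$$\sum_{t<n}\gamma_t\Big[(1-12\gamma_t)|v_t|^2-2\langle v_t,\eta_t\rangle+(1-\beta^2)|e_t|^2\Big]\le|z_0|^2+6\sum_{t<n}\gamma_t^2|\nu_{t+1}|^2+4C^2\gamma_0+\frac{2M_n}{1+\kappa}. \tag{13}$$

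*Proof:* Let $h_t=\gamma_t\Phi_t^*\delta_t$ and $h_{-1}=0$. Then $z_{t+2}=z_{t+1}-h_t$ and $z_{t+1}=z_t-h_{t-1}$, so that

$$|z_{t+2}|^2-|z_{t+1}|^2=-2\gamma_t\langle\delta_t,e_t-\eta_t\rangle+2\langle h_t,h_{t-1}\rangle+|h_t|^2. \tag{14}$$

Sum over $t<n$, using $2\langle h_t,h_{t-1}\rangle\le|h_t|^2+|h_{t-1}|^2$ and $|h_t|\le\gamma_t|\delta_t|$. This gives

$$2\sum_{t<n}\gamma_t\langle\delta_t,e_t-\eta_t\rangle\le|z_0|^2+3\sum_{t<n}\gamma_t^2|\delta_t|^2. \tag{15}$$

Substitute $\delta_t=(1+\kappa)v_t-\nu_{t+1}$ and $|\delta_t|^2\le2(1+\kappa)^2|v_t|^2+2|\nu_{t+1}|^2$. Divide by $1+\kappa\in[1,2]$, and apply (12). It remains to bound the telescoping terms. Since the step sizes are nonincreasing,

$$\sum_{t<n}\gamma_t\big(|d_{t+1}|^2-|d_t|^2\big)\le\gamma_{n-1}|d_n|^2+\sum_{t=1}^{n-1}(\gamma_{t-1}-\gamma_t)|d_t|^2\le4C^2\gamma_0.$$

This proves (13). □

### C. Proof of Theorem 2

Take expectations in (13), use (8), and divide by $\sum_{t<n}\gamma_t$. The Cauchy–Schwarz inequality gives

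$$a\|v\|_n^2-2\|v\|_n\|\eta\|_n+(1-\beta^2)\|e\|_n^2\le B_n(r). \tag{16}$$

The first two terms add up to at least $-\|\eta\|_n^2/a$, which proves the first claim of part 1). For the second claim, $Y^*$ is nonexpansive in $s$ by Lemma 1, and $|d_t|\le|e_t|$. Hence

$$|y_t-y_t^*|\le|e_t|+\rho|y_{t-1}-y_{t-1}^*|.$$

The step sizes are nonincreasing and $y_{-1}=y^*_{-1}$. Minkowski's inequality therefore yields $\|y-y^*\|_n\le\|e\|_n+\rho\|y-y^*\|_n$.

For part 2), the first two terms of (16) add up to at least $(a/2)\|v\|_n^2-(2/a)\|\eta\|_n^2$. Since $a\ge1/2$,

$$\|v\|_n^2\le\frac4{a^2}\|\eta\|_n^2+4B_n(r).$$

Now use $\|\varepsilon\|_n\le(1+\kappa)\|v\|_n$ and $1+\kappa\le2$.

For part 3), the predictable quadratic variation of $M_n$ satisfies

$$\langle M\rangle_n\le18C^2\gamma_0\sum_{t<n}\gamma_t\big(|e_t|^2+|\eta_t|^2\big).$$

A square-integrable martingale converges almost surely on the event $\langle M\rangle_\infty<\infty$, and is $o(\langle M\rangle_n)$ almost surely on its complement [23, Ch. 12]. Also, $|\eta_t|\le|r|+3C$ and $\sum\gamma_t^2|\nu_{t+1}|^2<\infty$. Thus (13) gives, almost surely,

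$$\big(1-\beta^2-o(1)\big)\sum_{t<n}\gamma_t|e_t|^2\le\sum_{t<n}\frac{\gamma_t|\eta_t|^2}{1-12\gamma_t}+O(1)+o\Big(\sum_{t<n}\gamma_t\Big).$$

Since $\gamma_t\to0$, the claim follows for each fixed $r$. Apply this to a countable dense subset of $W$, and use $|\eta_t(r)-\eta_t(r')|\le|r-r'|$ to pass to the infimum.

For part 4), take $r=r^*$. By (16), both $\sum\gamma_tE|e_t|^2$ and $\sum\gamma_tE|v_t|^2$ are finite. Consequently, almost surely, $M_n$ converges, $\sum\gamma_t|\langle v_t,e_t\rangle|<\infty$, and $\sum|h_t|^2<\infty$. By (14), $|z_t|$ converges almost surely.

The vector $r_t$ is $\mathcal F_{t-1}$-measurable, so the additional hypothesis gives $E|e_t|^2\ge c_0E|z_t|^2$. Hence $\sum\gamma_t|z_t|^2<\infty$ almost surely. Since $\sum\gamma_t=\infty$, the limit of $|z_t|$ is zero. □

### D. Two Variants

The first variant produces a single forecasting rule with fixed weights. Choose integers $m,J\ge1$ and a step size $\gamma\in(0,1/24]$. At iteration $j$, simulate a fresh trajectory over dates $0,\dots,m$ from the given initial condition, holding the weights at $r^j$. Then set

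$$r^{j+1}=r^j-\frac\gamma m\sum_{t<m}\Phi_t^*\delta_t.$$

Output $r^j$, with $j$ drawn uniformly from $\{0,\dots,J-1\}$.

**Corollary 1:** Let Assumptions 1–4 hold, and let $\|\cdot\|$ be the root mean square over this random $j$, the simulation, and the dates $t<m$. The bounds on $e$ and $\varepsilon$ in parts 1) and 2) of Theorem 2 hold in this norm, with $a=1-12\gamma$ and with $B_n(r)$ replaced by

$$\frac{|r-r^0|^2}{\gamma J}+54C^2\gamma+\frac{4C^2}m.$$

*Proof:* By convexity,

$$|r^{j+1}-r|^2\le|r^j-r|^2-\frac{2\gamma}m\sum_{t<m}\langle\delta_t,e_t-\eta_t\rangle+\frac{\gamma^2}m\sum_{t<m}|\delta_t|^2.$$

Summed over $j$, this takes the place of (15). Applying (12) on each trajectory leaves a telescoped term of at most $4C^2\gamma/m$ per iteration. Taking expectations and dividing by $\gamma J$ gives (16) with the stated remainder. □

The second variant attains a faster rate with a matrix gain, in the manner of [17] and [18]. Let $W=\mathbb R^K$, $c=(1+\kappa)(1-\beta^2)/4$, and $V_{-2}=V_{-1}=8I$. Starting from $r_0=r_1$, replace the update in (7) by

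$$V_t=V_{t-2}+c\,\Phi_t^*\Phi_t,\qquad r_{t+2}=r_t-V_t^{-1}\Phi_t^*\delta_t. \tag{17}$$

Even and odd dates use separate recursions, which accommodates the lag.

**Theorem 3:** Under Assumptions 1–4, with $W=\mathbb R^K$, the iteration (17) satisfies, for every $r$ and $n$,

$$\sum_{t<n}E\Big[(1-\beta^2)|e_t|^2+\tfrac18|\varepsilon_t|^2\Big]\le9\sum_{t<n}E|\eta_t(r)|^2+32|r-r_0|^2+8C^2+\frac{288\,C^2K\log(1+n)}{1-\beta^2}.$$

*Proof:* Let $\ell_t=\|\Phi_tV_t^{-1}\Phi_t^*\|$. This quantity is $\mathcal F_t$-measurable and at most $1/8$. Moreover,

$$c\,\ell_t\le\operatorname{tr}(I-V_t^{-1}V_{t-2})\le\log\det V_t-\log\det V_{t-2}.$$

Summing over even and odd dates gives $\sum_{t<n}\ell_t\le(2K/c)\log(1+n)$. By (17),

$$\langle z_{t+2},V_tz_{t+2}\rangle\le\langle z_t,V_{t-2}z_t\rangle+c|e_t-\eta_t|^2-2\langle\delta_t,e_t-\eta_t\rangle+\ell_t|\delta_t|^2.$$

Sum over $t<n$, divide by $1+\kappa$, and take expectations. We use (8), (12), and the bounds

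$$\frac{c|e_t-\eta_t|^2}{1+\kappa}\le\frac{1-\beta^2}2|e_t|^2+\frac12|\eta_t|^2,\qquad\frac{\ell_t|\delta_t|^2}{1+\kappa}\le\frac12|v_t|^2+2\ell_t|\nu_{t+1}|^2.$$

The result is

$$\sum_{t<n}E\Big[\tfrac12|v_t|^2-2\langle v_t,\eta_t\rangle+\tfrac{1-\beta^2}2|e_t|^2\Big]\le\tfrac12\sum_{t<n}E|\eta_t|^2+16|z_0|^2+4C^2+\frac{144\,C^2K\log(1+n)}{1-\beta^2}.$$

To finish, note that $\frac12|v|^2-2\langle v,\eta\rangle\ge\frac14|v|^2-4|\eta|^2$ and $E|\varepsilon_t|^2\le4E|v_t|^2$. □

### E. On the Role of Simulated Trajectories

The last term of (11) telescopes because each update begins at the state where the previous one ended. The following example, modeled on those of [19], shows that the stock cannot be sampled in an arbitrary way.

Let $x_t$ be constant, $H=\mathbb R$, $\rho=A=1$, and $b=0$. Let $R$ be the projection onto $[-1,1]$. Then $\psi^*=0$. Use one basis function, with $\phi(0)=1/2$ and $\phi(s)=1$ for $s\ne0$. The weight $r=0$ is exact.

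Suppose that every update starts from $s=0$ and simulates two dates with the current weight. If $0<r\le2/3$, the forecast is $r/2$ and the next adjustment is $r$. The weight is therefore multiplied by $1+\gamma(\alpha-1/2)/2$. For any $r>0$, the next adjustment is nonnegative, so the new weight is at least $(1-\gamma/4)r>0$. Thus, when $\alpha>1/2$, a positive initial weight never converges to zero.

## IV. GAMES WITH MANY PLAYERS

### A. Problem Formulation

Player $i\in\{1,\dots,N\}$ holds a stock $y_t^i$ in a nonempty compact convex set $\mathcal Y^i\subset\mathbb R^{d_i}$. She inherits $s_t^i=\rho A^i(x_t)y_{t-1}^i+b^i(x_t)$, where $\rho\in(0,1]$. At date $t$ she receives

$$f^i(x_t,y_t)-\tfrac12|y_t^i-s_t^i|^2.$$

Payoffs are discounted by $\theta\in(0,1)$, and we put $\alpha=\theta\rho$. Strategies are adapted stock processes. The solution concept is thus open-loop Nash equilibrium, in which a player who deviates takes the others' stock processes as given.

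Let $H=\prod_i\mathbb R^{d_i}$, with inner product $N^{-1}\sum_iy^i\cdot\bar y^i$, and let $\mathcal Y=\prod_i\mathcal Y^i$. Define $F=(F^1,\dots,F^N)$ by $F^i=-\nabla_{y^i}f^i$.

**Assumption 6:** The data are Borel, $\|A^i(x)\|\le1$, and each player's stocks and shocks $b^i$ have norm at most $C$. Each $f^i$ is bounded and is differentiable in $y^i$. The map $F$ is Lipschitz in $y$, uniformly in $x$, and

$$\langle F(x,y)-F(x,\bar y),y-\bar y\rangle\ge0\qquad\forall x\in X,\ y,\bar y\in\mathcal Y.$$

This is the nonstrict form of Rosen's condition [21]. It implies that $f^i$ is concave in $y^i$, and it holds for convex–concave zero-sum payoffs. It also holds for an oligopoly with smooth convex costs and inverse demand $q(x)-S(x)y$, provided that $S+S^{\mathsf T}\succeq0$. In that example $F$ is not a gradient unless $S$ is symmetric.

Let $R(x,w)$ be the point $y\in\mathcal Y$ that satisfies

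$$\langle y+F(x,y)-w,\;\bar y-y\rangle\ge0\qquad\forall\bar y\in\mathcal Y. \tag{18}$$

If $L$ is the Lipschitz constant of $F$, then $R(x,w)$ is the fixed point of the contraction

$$y\mapsto\operatorname{Proj}_{\mathcal Y}\big(y-(1+L)^{-2}(y+F(x,y)-w)\big).$$

It is therefore unique and Borel, and can be computed by iteration. Adding two instances of (18) proves (3). Hence Assumptions 2 and 3 hold. The point $R(x_t,s_t+\lambda_t)$ is the equilibrium of the one-date game in which player $i$ values her closing stock at the price $\lambda_t^i$.

### B. Using the Approximation Algorithm

The players may share one weight vector. Alternatively, each may have her own weights and basis functions. In that case $\Phi_t$ is block diagonal, and (7) asks each player to regress on her own adjustments only.

Let $\Gamma_t$ be the average, over players, of the largest expected gain from a unilateral deviation that begins at date $t$. Gains are discounted to date $t$.

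**Theorem 4:** Under Assumptions 1 and 6, any adapted forecasts satisfy

$$\Gamma_t\le\frac1{2(1-\rho\sqrt\theta)^2}\sum_{j\ge0}\theta^jE|\varepsilon_{t+j}|^2. \tag{19}$$

In particular, the equilibrium of Theorem 1 is an open-loop Nash equilibrium. If Assumption 4 also holds, then the following are true.

1) Suppose that (7) is run with a constant step size $\gamma\le1/24$, and that $\sup_tE|\eta_t(r)|^2\le\bar\eta^2$ for some $r$. Then

$$\limsup_{n\to\infty}\frac{1-\theta}n\sum_{t<n}\Gamma_t\le\frac{8\bar\eta^2/(1-12\gamma)^2+432\,C^2\gamma}{(1-\rho\sqrt\theta)^2}.$$

2) Suppose that (17) is run with $K$ basis functions that represent $\psi^*$ exactly. Then $\sum_{t<n}\Gamma_t=O(\log n)$.

*Proof:* We may assume that the right side of (19) is finite. Since $\lambda_j-\varepsilon_j$ is bounded, all series below then converge absolutely.

Fix a player and omit her index. Let her deviation change her stock by $u_j$ at dates $j\ge t$, with $u_{t-1}=0$. Her adjustment changes by $w_j=u_j-\rho A_ju_{j-1}$. By concavity, her gain at date $j$ is at most

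$$-F(x_j,y_j)\cdot u_j-p_j\cdot w_j-\tfrac12|w_j|^2.$$

Condition (18) gives $-F(x_j,y_j)\cdot u_j\le(p_j-\lambda_j)\cdot u_j$. The gain is therefore at most

$$-\lambda_j\cdot u_j+\rho\,(A_j^*p_j)\cdot u_{j-1}-\tfrac12|w_j|^2.$$

Multiply by $\theta^{j-t}$, sum over $j\ge t$, shift the index in the middle term, and take expectations. Since $\alpha=\theta\rho$, the total gain is at most

$$E\sum_{j\ge t}\theta^{j-t}\big(-\varepsilon_j\cdot u_j-\tfrac12|w_j|^2\big).$$

Write $\|u\|_\theta^2=E\sum_{j\ge t}\theta^{j-t}|u_j|^2$. The triangle inequality gives $\|w\|_\theta\ge(1-\rho\sqrt\theta)\|u\|_\theta$. The total gain is thus at most

$$\|\varepsilon\|_\theta\|u\|_\theta-\tfrac12(1-\rho\sqrt\theta)^2\|u\|_\theta^2\le\frac{\|\varepsilon\|_\theta^2}{2(1-\rho\sqrt\theta)^2}.$$

Averaging over players proves (19).

Let $S_n=\sum_{t<n}E|\varepsilon_t|^2$. By (19),

$$\sum_{t<n}\Gamma_t\le\frac{\sum_{j\ge0}\theta^jS_{n+j}}{2(1-\rho\sqrt\theta)^2}.$$

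In case 1), part 2) of Theorem 2 gives $S_n\le n\big[16\bar\eta^2/(1-12\gamma)^2+864C^2\gamma\big]+O(1)$. In case 2), Theorem 3 gives $S_n=O(\log n)$. Both claims follow. □

The loss is quadratic in the approximation error, and the bound in part 1) does not involve $N$.

### C. Mean Field Games with Common Noise

The same results apply to a continuum of players. Label an agent by her history $\omega=(\omega_0,\omega_1,\dots)$ of independent, identically distributed private shocks, with $\omega_0$ the most recent. The shocks take values in a standard Borel space. Let $H$ be the space of square-integrable $\mathbb R^d$-valued functions of $\omega$, and define

$$(Ay)(\omega)=y(\omega_1,\omega_2,\dots),\qquad b(x)(\omega)=b_0(x,\omega_0),$$

where $b_0$ is bounded. Then $A$ is an isometry, and $A^*$ averages over the newest private shock. The process $x_t$ is the common noise. Let $\mathcal Y$ consist of the functions with values in a fixed compact convex set.

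An agent's payoff is $f(x,y(\omega),\operatorname{Law}(y))$, less her adjustment cost. Assume that $f$ is bounded and concave in her own stock. Assume also that its gradient in her own stock is Lipschitz in that stock and in the law, for the 2-Wasserstein distance, uniformly in $x$. Set

$$F(x,y)(\omega)=-\nabla f(x,y(\omega),\operatorname{Law}(y)).$$

Monotonicity of $F$ on $\mathcal Y$ is the displacement monotonicity condition of [13], [14], which we assume.

The construction (18) is unchanged, so Theorems 1–3 apply. The proof of Theorem 4 also applies, after integration over $\omega$, and bounds the expected gain of a single deviating agent.

The basis functions may be any suitably normalized bounded functions of the common state, the agent's own stock, and the population distribution. For example, they may depend on a few moments of that distribution, as in the approach of Krusell and Smith [22]. The update (7) is then the population average of the agents' temporal-difference updates.

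## V. CONCLUSION

The approximation bound of [1] does not require a fixed sampling distribution or a single optimizing decision maker. In monotone models with bounded stocks and quadratic adjustment costs, it holds with $\beta$ in place of $\alpha$ along the trajectory that learning itself generates.

Several parts of the argument have precedents. Schapire and Warmuth [15] analyzed temporal-difference prediction by telescoping along an arbitrary sequence. Inequality (12) plays the part of the positive-real conditions in Ljung's analysis of recursive identification [16]. The logarithmic potential in Theorem 3 comes from online convex optimization [17]. The new ingredient is Lemma 4, which supplies the required positivity for a nonlinear system whose state responds to the forecasts.

Other learning results for games make different demands. The analysis of fictitious play for monotone mean field games in [8] uses exact best responses. Results for Markov games with linear approximation, such as [9], assume that the basis approximates the values of whole classes of policies. For a single controller with exogenous inputs, [11] assumes a closure property of the basis under the dynamics. Here the only function that must be approximable is $\psi^*$.

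Three limitations remain. First, when the basis is inexact we bound time averages and all fixed points, but we do not prove that the weights converge. Second, with finitely many players the equilibria are open-loop, and the results do not address Markov perfect equilibria. Third, the proof uses the fact that the new stock depends on $s$ and $\lambda$ only through their sum, which reflects the quadratic adjustment cost. We do not know whether a comparable guarantee holds for monotone games with general convex adjustment costs.
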